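\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\y}{\mathsf{y}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NCS}{N_{CS}}
\newcommand{\law}{\stackrel{\mathcal L}{\longrightarrow}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Short Derivation of the Asymptotic Null Distribution of the
Relative Density of Central Similarity Proximity Catch Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider the central similarity \emph{proximity catch digraph} (PCD) on
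independent uniform points in a triangle, with regions based on the center of mass.
Its relative density is known to be asymptotically normal, with explicit mean and
variance, for every expansion parameter $\tau\in(0,\infty)$.
We give a short, self-contained proof for this whole range.
For $\tau\ge1$, all the required quantities follow from inclusion--exclusion on two
triangles.
A point reflection combined with a scaling exchanges $\tau$ and $1/\tau$, and this
supplies the geometry for $\tau<1$.
What remains is to take moments, of degree at most four, of the barycentric
coordinates of a uniform point in a triangle. Every step can be checked by hand.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A proximity catch digraph (PCD) attaches a region to each data point and draws an arc
from that point to every other data point in the region.
These digraphs were developed by \citet{ceyhan:2005} from the class cover catch
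digraphs of \citet{priebe:2001}.
The proportion of arcs present, called the relative density, serves to test spatial
randomness against segregation and association.
Such a test needs the mean and the asymptotic variance for uniform data.

\citet{cpw:2006} found these quantities for the proportional-edge family, and
\citet{cpm:2007} found them for the central similarity family with expansion parameter
$\tau\le1$.
\citet[Theorem 3.4]{ceyhan:2010} extended the latter result to all
$\tau\in(0,\infty)$; see also \citet{ceyhan:2014}, and \citet{ceyhan:2011} for data on
the line.
This extension is the main new theorem of \citet{ceyhan:2010}, and it is our subject.
The proportional-edge theorem is only quoted there, and we do not treat it.

The existing proof has two separate parts.
For $\tau>1$, one sixth of an equilateral triangle is divided according to the shape of
the proximity region.
Four probabilities are then assembled from thirteen iterated Cartesian integrals, most
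of them with limits depending on $\tau$.
For $\tau\le1$, the proof is another geometric probability calculation, in the appendix
of \citet{cpm:2007}.
We know of no later simplification.

In this article we prove the theorem, for uniform data in a triangle and all
$\tau\in(0,\infty)$, from two observations.
First, for $\tau\ge1$, the amounts by which a proximity triangle overshoots the edges
of the support are themselves barycentric coordinates on suitable triangles.
Their joint distribution can therefore be read off without integration.
Second, for $\tau<1$, the set of points that catch a given point is a reflected and
scaled copy of a set of the same kind with parameter $1/\tau$.
We have not found these observations in the earlier work.
The other ingredients are known.
The projection argument is due to \citet{hoeffding:1948}, and the expression of the
variance through proximity regions and $\Gamma_1$-regions follows \citet{ceyhan:2010}.
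Barycentric coordinates were used for PCDs, in classification, by
\citet{manukyan:2017}.

Section \ref{sec:maps} gives the definitions and reduces the problem to the variance of
one function.
Section \ref{sec:asy} states the theorem and proves the two geometric lemmas, and
Section \ref{sec:disc} is a brief discussion.
The moments are evaluated in Appendices 1 and 2.

\section{Proximity Maps and the Relative Density}
\label{sec:maps}
Let $X,X_1,X_2,\ldots$ be independent and identically distributed (iid) points, and let
$N$ assign a region $N(x)$ to each point $x$, the relation $y\in N(x)$ being measurable.
The PCD on $X_1,\ldots,X_n$ has an arc $(X_i,X_j)$, $i\ne j$, when $X_j\in N(X_i)$.
Its \emph{relative density} is
$$
\rho_n=\frac1{n(n-1)}\sum_{i<j}h_{ij},\qquad
h_{ij}=\I\{X_j\in N(X_i)\}+\I\{X_i\in N(X_j)\}.
$$
Put
$$
a(x)=P(X\in N(x)),\qquad b(x)=P(x\in N(X)).
$$
Thus $b(x)$ is the probability of the \emph{$\Gamma_1$-region} of $x$, the set of points
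that catch $x$.
Inside an expectation we write $a$ for $a(X)$, and likewise for other functions.

\begin{lemma}
\label{lem:clt}
\textbf{(Hoeffding's Projection)}
Let $\mu=\E[a]=\E[b]$ and $\nu=\Var[a+b]$.
Then $\E[\rho_n]=\mu$, $\Cov[h_{12},h_{13}]=\nu$, and
$\sqrt n\,(\rho_n-\mu)\law\N(0,\nu)$.
\end{lemma}

\begin{proof}
With $g=a+b$ we have $\E[h_{ij}\mid X_i]=g(X_i)$, which gives the first two claims.
The bounded variables $r_{ij}=h_{ij}-g(X_i)-g(X_j)+2\mu$ have mean zero given either
$X_i$ or $X_j$, so those belonging to distinct pairs are uncorrelated. In
$$
\sqrt n\,(\rho_n-\mu)=\frac1{\sqrt n}\sum_i\bigl(g(X_i)-2\mu\bigr)
+\frac{\sqrt n}{n(n-1)}\sum_{i<j}r_{ij}
$$
the last term therefore has second moment $O(1/n)$.
The classical central limit theorem applies to the first.
\end{proof}

\subsection{Central Similarity Proximity Regions}
Let $T$ be a triangle with vertices $\y_1,\y_2,\y_3$, opposite edges $e_1,e_2,e_3$, and
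center of mass $c$.
The \emph{edge region} of $e_j$ is the triangle spanned by $c$ and $e_j$.
For $x$ interior to $T$, let $e(x)$ be an edge whose region contains $x$.
Consider the positively homothetic copy of $T$ that has center of mass $x$ and whose
edge parallel to $e(x)$ is at distance $\tau\,d(x,e(x))$ from $x$.
Its intersection with $T$ is the \emph{central similarity proximity region}
$\NCS(x,\tau)$.
If $x\in\partial T$ or $\tau=0$, one sets $\NCS(x,\tau)=\{x\}$.
We write $\rho_{CS}(n,\tau)$ for the relative density of the resulting PCD.

\subsection{Barycentric Coordinates}
We identify each point with its barycentric coordinates.
Then $T=\{x\in[0,\infty)^3:x_1+x_2+x_3=1\}$, the $\y_j$ are the unit vectors, and
$c=\one/3$, where $\one=(1,1,1)$.
Inequalities between vectors are coordinatewise, $t_+=\max(t,0)$, and
$m(x)=\min_ix_i$.

The edge region of $e_j$ is $\{x\in T:x_j=m(x)\}$.
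The positively homothetic copies of $T$ centered at $x$ are the sets
$\{y\ge x-t\one\}$, $t>0$, in the plane of $T$.
Since distance from $e_j$ is proportional to the $j$th coordinate, the definition above
selects $t=\tau\,m(x)$. Hence
\begin{equation}
\label{eq:N}
\NCS(x,\tau)=\{y\in T:\ y\ge x-\tau\,m(x)\one\}.
\end{equation}

We use three standard facts about the barycentric coordinates $Z=(Z_1,Z_2,Z_3)$ of a
uniform point in any triangle. By similarity,
\begin{equation}
\label{eq:corner}
P(Z\ge t)=(1-t_1-t_2-t_3)_+^2\qquad\text{for }t\in[0,\infty)^3.
\end{equation}
Next, $H=Z_2+Z_3$ has density $2h$ on $[0,1]$, so that $\E[H^k]=2/(k+2)$, and given $H$
the coordinate $Z_2$ is uniform on $[0,H]$.
Finally, Dirichlet's integral is
\begin{equation}
\label{eq:dir}
\E\bigl[Z_1^iZ_2^jZ_3^k\bigr]=\frac{2\,i!\,j!\,k!}{(i+j+k+2)!}.
\end{equation}
In particular, the quadratic $q(x)=x_1x_2+x_1x_3+x_2x_3$ satisfies
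\begin{equation}
\label{eq:qmom}
\E[q(Z)]=\tfrac14,\qquad \Var[q(Z)]=\tfrac1{15}-\tfrac1{16}=\tfrac1{240}.
\end{equation}
For $p\in T$, expanding the products gives
\begin{equation}
\label{eq:q}
q(Z_1p+Z_2\y_2+Z_3\y_3)=q(p)Z_1^2+(1-p_2)Z_1Z_2+(1-p_3)Z_1Z_3+Z_2Z_3.
\end{equation}

\section{The Asymptotic Distribution for Uniform Data}
\label{sec:asy}

\subsection{The One Triangle Case}
Let the $X_i$ be uniform on $T$.
Neither \eqref{eq:N} nor the law of the barycentric coordinates involves the shape of
$T$, so the distribution of $\rho_{CS}(n,\tau)$ is the same for all triangles.

\begin{theorem}[\citealp{cpm:2007,ceyhan:2010}]
\label{thm:main}
Let $X_1,X_2,\ldots$ be iid uniform on a triangle and let $\tau\in(0,\infty)$. Then
$$
\frac{\sqrt n\,\bigl(\rho_{CS}(n,\tau)-\mu(\tau)\bigr)}{\sqrt{\nu(\tau)}}\law\N(0,1),
$$
where
$$
\mu(\tau)=
\begin{cases}
\tau^2/6&\text{for }\tau\le1,\\[1ex]
\dfrac{\tau(4\tau-1)}{2(2\tau+1)(\tau+2)}&\text{for }\tau>1,
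\end{cases}
$$
and
$$
\nu(\tau)=
\begin{cases}
\dfrac{\tau^4(6\tau^5-3\tau^4-25\tau^3+\tau^2+49\tau+14)}
{45(\tau+1)(2\tau+1)(\tau+2)}&\text{for }\tau\le1,\\[3ex]
\dfrac{168\tau^7+886\tau^6+1122\tau^5+45\tau^4-470\tau^3-114\tau^2+48\tau+16}
{5(2\tau+1)^4(\tau+2)^4}&\text{for }\tau>1.
\end{cases}
$$
For $\tau=0$ the relative density is almost surely zero.
\end{theorem}

The last claim is immediate from the definition.
The stated $\nu(\tau)$ is positive, since $49\tau>3\tau^4+25\tau^3$ on $(0,1]$ and
$1122\tau^5>470\tau^3+114\tau^2$ on $(1,\infty)$.
At $\tau=1$ both branches give $\mu=1/6$ and $\nu=7/135$.
By Lemma \ref{lem:clt} it thus suffices to show that $\E[a]=\mu(\tau)$ and
$\Var[a+b]=\nu(\tau)$, using the second branch for $\tau\ge1$ and the first for
$\tau<1$.
We find $a$ and $b$ next, and take their moments in the appendices.

\subsection{The Areas of the Proximity Regions and the $\Gamma_1$-Regions}
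Normalize area so that $T$ has area one. By \eqref{eq:N} and \eqref{eq:corner},
\begin{equation}
\label{eq:a}
a(x)=\Bigl(1-\sum_i\bigl(x_i-\tau\,m(x)\bigr)_+\Bigr)^2.
\end{equation}
To find $b$, we allow its argument to leave the plane of $T$.
For $\theta>0$ and any $u\in[0,\infty)^3$, let $G_\theta(u)$ be the area of
$$
\Gamma(u,\theta)=\bigl\{x\in T:\ \max_i(x_i-u_i)\le\theta\,m(x)\bigr\}.
$$
Then $b=G_\tau$ on $T$.
Let $S=\{x\in T:m(x)=x_1\}$ be the edge region with vertices $c,\y_2,\y_3$.
We ignore sets of area zero when describing subsets of $S$.

\begin{lemma}
\label{lem:two}
\textbf{(Two Triangles)}
Let $\theta\ge1$, $\alpha=1/(2\theta+1)$ and $\beta=1/(\theta+2)$.
On $S$ put $U=(x_2-\theta x_1)_+$ and $V=(x_3-\theta x_1)_+$.
\begin{itemize}
\item[(i)] The set $\{U>0\}$ is the triangle $T_\beta$ with vertices
$\beta(1,\theta,1),\y_2,\y_3$.
It has area $\beta$, and $U$ is its second barycentric coordinate.
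\item[(ii)] The set $\{UV>0\}$ is the triangle $T_\alpha$ with vertices
$\alpha(1,\theta,\theta),\y_2,\y_3$.
It has area $\alpha$, and $U,V$ are its second and third barycentric coordinates.
\item[(iii)] For every $u\in[0,\infty)^3$,
\begin{equation}
\label{eq:G}
G_\theta(u)=1-2\beta\sum_i(1-u_i)_+^2+\alpha\sum_{i<j}(1-u_i-u_j)_+^2.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Since $\theta\ge1$, the two sets are defined by the positivity of the triples
$$
\bigl((\theta+2)x_1,\ x_2-\theta x_1,\ x_3-x_1\bigr)\quad\text{and}\quad
\bigl((2\theta+1)x_1,\ x_2-\theta x_1,\ x_3-\theta x_1\bigr).
$$
Each triple is linear in $x$ and sends the listed vertices to the unit vectors, so it is
the triple of barycentric coordinates.
A triangle with vertices $p,\y_2,\y_3$ has area $p_1$. This proves (i) and (ii).

On $S$ we have $x_1-\theta x_1\le0\le u_1$, so
$S\setminus\Gamma(u,\theta)=\{U>u_2\}\cup\{V>u_3\}$.
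By (i), its mirror image, (ii) and \eqref{eq:corner}, this union has area
$$
\beta(1-u_2)_+^2+\beta(1-u_3)_+^2-\alpha(1-u_2-u_3)_+^2.
$$
Adding over the three edge regions gives (iii).
\end{proof}

For $u\in T$ the two sums in \eqref{eq:G} are $2-2q(u)$ and $1-2q(u)$. Therefore
\begin{equation}
\label{eq:GT}
G_\theta(u)=\frac{2\theta\,\bigl(\theta-1+3q(u)\bigr)}{(2\theta+1)(\theta+2)}
\qquad\text{for }u\in T,\ \theta\ge1.
\end{equation}
This special case appears in Cartesian form in \citet[Appendix 1]{ceyhan:2010}.
The general formula \eqref{eq:G} also settles the parameters below one.

\begin{lemma}
\label{lem:dual}
\textbf{(Duality between $\tau$ and $1/\tau$)}
Let $0<\tau<1$ and $\sigma=1-\tau$. For $y$ interior to $T$ put
$$
R=\min\Bigl(1,\frac{3\,m(y)}{\sigma}\Bigr),\qquad u=\frac{y-\sigma Rc}{\tau R}.
$$
Then $u\ge0$ and $b(y)=\tau^2R^2\,G_{1/\tau}(u)$.
\end{lemma}

\begin{proof}
We have $u\ge0$ because $\sigma R/3\le m(y)$.
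The bijection $x\mapsto x'=c+(y-x)/(\tau R)$ of the plane of $T$ divides areas by
$\tau^2R^2$. We show that it carries $\Gamma(y,\tau)$ onto $\Gamma(u,1/\tau)$.
Let $\delta=\max_i(x_i-y_i)$, which is nonnegative since $\sum_i(x_i-y_i)=0$.
As $x'-u=(Rc-x)/(\tau R)$, we have
$$
m(x')=\frac13-\frac{\delta}{\tau R},\qquad
\tau\max_i(x_i'-u_i)=\frac13-\frac{m(x)}R.
$$
So the inequalities $\delta\le\tau\,m(x)$ and $\max_i(x_i'-u_i)\le m(x')/\tau$ are
equivalent.
It remains to see that they force both $x$ and $x'$ into $T$.
First, $m(x)\ge\delta/\tau\ge0$.
Second, $y_i\ge x_i-\tau\,m(x)\ge\sigma\,m(x)$ for all $i$, and $m(x)\le1/3$, so
$m(x)\le R/3$. Hence $\delta\le\tau R/3$, that is, $m(x')\ge0$.
\end{proof}

\subsection{The Multiple Triangle Case}
In applications the support is a union of Delaunay triangles, and each proximity region
is formed within the triangle containing its point.

\begin{corollary}
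Let $\tau\in(0,\infty)$, and let the $X_i$ be iid uniform on a fixed finite union of
triangles with disjoint interiors and area proportions $w_j$.
Then the relative density $\widetilde\rho_n$ satisfies
$$
\sqrt n\,\Bigl(\widetilde\rho_n-\mu(\tau)\sum_jw_j^2\Bigr)\law
\N\biggl(0,\ \nu(\tau)\sum_jw_j^3
+4\mu(\tau)^2\Bigl(\sum_jw_j^3-\Bigl(\sum_jw_j^2\Bigr)^2\Bigr)\biggr).
$$
\end{corollary}

\begin{proof}
On the $j$th triangle, $a+b$ is $w_j$ times its one triangle version.
Its first two moments are thus $2\mu(\tau)\sum_jw_j^2$ and
$(\nu(\tau)+4\mu(\tau)^2)\sum_jw_j^3$. Apply Lemma \ref{lem:clt}.
\end{proof}

This is the variance reached in the proof of Corollary 3.5 of \citet{ceyhan:2010}.

\section{Discussion}
\label{sec:disc}
The proof never lists the possible shapes of a $\Gamma_1$-region or locates its
vertices.
For $\tau\ge1$, the complement of this region in an edge region is a union of two
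triangles, and Lemma \ref{lem:dual} transfers the resulting area formula to $\tau<1$.
In the moment calculations, each truncated linear function is a barycentric coordinate
on its own support.
Letting these supports overlap, instead of cutting them into disjoint cases, replaces
the iterated integrals by \eqref{eq:dir}.
It also explains the denominators in Theorem \ref{thm:main}.
The factors $\tau+2$ and $2\tau+1$ come from the two triangles of Lemma \ref{lem:two},
and $\tau+1$ comes from the point where the diagonals of a trapezoid cross.
Some polynomial arithmetic is still needed to reach the stated form of $\nu(\tau)$, and
it is displayed below.

\section*{APPENDIX}
The functions $a$, $b$ and $q$ are symmetric in the three coordinates, so from now on we
take $X$ uniform on $S$.
A subset of $S$ then has probability three times its area.
We write $\E[f;A]=\E[f\,\I_A]$ and
$$
D=(2\tau+1)(\tau+2)=2\tau^2+5\tau+2.
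$$

\section*{Appendix 1: Derivation of $\mu(\tau)$ and $\nu(\tau)$ for $\tau\ge1$}
Use Lemma \ref{lem:two} with $\theta=\tau$. By \eqref{eq:a}, $a=(1-U-V)^2$. Write
$$
(1-U-V)^k=1-\bigl[1-(1-U)^k\bigr]-\bigl[1-(1-V)^k\bigr]
+\bigl[1-(1-U)^k-(1-V)^k+(1-U-V)^k\bigr].
$$
The three brackets are supported on $T_\beta$, its mirror image, and $T_\alpha$.
Since $\E[(1-Z_2)^k]=2/(k+2)$ and $\E[Z_1^k]=2/((k+1)(k+2))$, the cases $k=2,4$ give
$$
\E[a]=1-3\beta+\frac\alpha2=\frac{\tau(4\tau-1)}{2D}=\mu(\tau),\qquad
\E[a^2]=1-4\beta+\frac{6\alpha}5=\frac{10\tau^2-9\tau+2}{5D}.
$$
By \eqref{eq:GT}, $b$ is a constant plus $6\tau q/D$. With \eqref{eq:qmom} we obtain
\begin{equation}
\label{eq:vars}
\Var[a]=\frac{168\tau^3-89\tau^2-32\tau+16}{20D^2},\qquad
\Var[b]=\frac{3\tau^2}{20D^2},\qquad
\Cov[a,b]=\frac{6\tau}D\,\Cov[a,q].
\end{equation}
From $1-a=U(2-U)+V(2-V)-2UV$ we get
$$
\Cov[a,q]=\E\bigl[(1-a)(\tfrac14-q)\bigr]
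=6\beta\,\E\bigl[Z_2(2-Z_2)(\tfrac14-q)\bigm|T_\beta\bigr]
-6\alpha\,\E\bigl[Z_2Z_3(\tfrac14-q)\bigm|T_\alpha\bigr],
$$
where $Z$ denotes the barycentric coordinates in the triangle concerned.
The table lists the coefficients of $q$, from \eqref{eq:q}, and the moments of each
monomial $M$, from \eqref{eq:dir}.
$$
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|ccccc}
M&1&Z_1^2&Z_1Z_2&Z_1Z_3&Z_2Z_3\\\hline
\text{coefficient in $q$ on }T_\beta&0&2\beta-3\beta^2&2\beta&1-\beta&1\\
360\,\E[Z_2(2-Z_2)M]&180&20&18&10&18\\\hline
\text{coefficient in $q$ on }T_\alpha&0&(1-\alpha)(1+3\alpha)/4&(1+\alpha)/2&(1+\alpha)/2&1\\
360\,\E[Z_2Z_3M]&30&2&2&2&4
\end{array}
$$
Hence
\begin{align*}
\Cov[a,q]&=\frac{\beta(17-66\beta+60\beta^2)}{60}-\frac{\alpha(2-6\alpha+3\alpha^2)}{120}\\
&=\frac{17\tau^2+2\tau-4}{60(\tau+2)^3}-\frac{8\tau^2-4\tau-1}{120(2\tau+1)^3}
=\frac{\tau^2(88\tau^3+132\tau^2+39\tau-16)}{40D^3},
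\end{align*}
and \eqref{eq:vars} gives
$$
\Var[a+b]=\frac{(84\tau^3-43\tau^2-16\tau+8)D^2+3\tau^3(88\tau^3+132\tau^2+39\tau-16)}{10D^4}.
$$
Substituting $D^2=4\tau^4+20\tau^3+33\tau^2+20\tau+4$ in the numerator yields the second
branch of $\nu(\tau)$.

\section*{Appendix 2: Derivation of $\mu(\tau)$ and $\nu(\tau)$ for $0<\tau<1$}
Let $\sigma=1-\tau$, and let $W=3x_1$ be the barycentric coordinate of $S$ belonging to
$c$. By \eqref{eq:a}, $a=\tau^2W^2$. Thus $\E[a]=\tau^2/6=\mu(\tau)$ and
$\E[a^2]=\tau^4/15$. Writing $b=\tau^2B/D$ and using $\E[b]=\E[a]$, we have
\begin{equation}
\label{eq:small}
\Var[a+b]=\tau^4\Bigl(\frac1{15}+\frac{2\,\E[W^2B]}D+\frac{\E[B^2]}{D^2}-\frac19\Bigr).
\end{equation}
Put $v_j=\sigma c+\tau\y_j$.
The line $W=\sigma$ cuts $S$ into the triangle $S_0$ with vertices $c,v_2,v_3$ and the
trapezoid $K$ with vertices $\y_2,\y_3,v_3,v_2$.
We apply Lemma \ref{lem:dual} at the point $x$ in each.

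\paragraph{The triangle.}
Here $P(S_0)=\tau^2$ and $R=1$.
If $Z$ denotes the barycentric coordinates in $S_0$ and $H=Z_2+Z_3$, then
$u=Z_1c+Z_2\y_2+Z_3\y_3$ is uniform on $S$, and $W=1-\tau H$.
By \eqref{eq:GT} with $\theta=1/\tau$, and \eqref{eq:q},
$$
B=2\sigma+6\tau q(u)=2-2\tau H^2+6\tau Z_2Z_3.
$$
Since $\E[Z_2Z_3\mid H]=H^2/6$, the mean of $B$ given $H$ is $2-\tau H^2$.
This and \eqref{eq:qmom} give
\begin{align*}
\E[W^2B;S_0]&=\tau^2\,\E\bigl[(1-\tau H)^2(2-\tau H^2)\bigr]
=\frac{\tau^2(60-95\tau+54\tau^2-10\tau^3)}{30},\\
\E[B^2;S_0]&=\tau^2\Bigl(\bigl(2-\tfrac\tau2\bigr)^2+\frac{36\tau^2}{240}\Bigr)
=\frac{\tau^2(20-10\tau+2\tau^2)}5.
\end{align*}

\paragraph{The trapezoid.}
Here $W=\sigma R$ and $u=(x-x_1\one)/(\tau R)$, so $u_1=0$ and
$u_2+u_3=(1-\sigma R)/(\tau R)\ge1$.
Formula \eqref{eq:G} with $\theta=1/\tau$, for which $\beta=\tau/(2\tau+1)$ and
$\alpha=\tau/(\tau+2)$, gives
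$$
B=(\tau+2)R^2-3\tau(\xi^2+\eta^2),\qquad
\xi=\Bigl(R-\frac{x_3-x_1}\tau\Bigr)_+,\quad
\eta=\Bigl(R-\frac{x_2-x_1}\tau\Bigr)_+.
$$
The affine function defining $\xi$ equals $1$ at $v_2$ and vanishes on the diagonal
$\y_2v_3$ of $K$.
So $\xi$ is supported on the triangle with vertices $\y_2,v_2,v_3$, in whose coordinates
$\xi=Z_2$ and $R=Z_2+Z_3$.
Relative to $S$, this triangle has base $\tau$ and height $\sigma$, hence probability
$\tau\sigma$. The function $\eta$ is the mirror image of $\xi$.

It follows that $\xi\eta$ is supported on the triangle with vertices $o,v_2,v_3$, where
$o$ is the intersection of the diagonals, and there $(\xi,\eta)=(Z_2,Z_3)$.
The parallel sides of $K$ are in the ratio $\tau:1$, so this triangle has probability
$\tau\sigma\cdot\tau/(1+\tau)$.
By \eqref{eq:dir},
$$
\E[R^2\xi^2;K]=\frac{\tau\sigma}9,\qquad
\E[\xi^4;K]=\frac{\tau\sigma}{15},\qquad
\E[\xi^2\eta^2;K]=\frac{\tau^2\sigma}{90(1+\tau)}.
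$$
Also $\E[R^4;K]=\int_0^\sigma(w/\sigma)^4\,2(1-w)\,dw=\sigma(1+5\tau)/15$. Therefore
\begin{align*}
\E[W^2B;K]&=\sigma^3\Bigl(\frac{(\tau+2)(1+5\tau)}{15}-\frac{2\tau^2}3\Bigr)
=\frac{\sigma^3(2+11\tau-5\tau^2)}{15},\\
\E[B^2;K]&=\sigma\Bigl(\frac{(\tau+2)^2(1+5\tau)}{15}-\frac{4\tau^2(\tau+2)}3
+\frac{6\tau^3}5+\frac{\tau^4}{5(1+\tau)}\Bigr)\\
&=\frac{\sigma(4+28\tau+5\tau^2-16\tau^3+6\tau^4)}{15(1+\tau)}.
\end{align*}

\paragraph{The sum.}
Adding the contributions of $S_0$ and $K$,
$$
\E[W^2B]=\frac{4+10\tau-4\tau^2-3\tau^3+2\tau^4}{30},\qquad
\E[B^2]=\frac{4+24\tau+37\tau^2+9\tau^3-2\tau^4}{15(1+\tau)}
=\frac{D\,(2+7\tau-\tau^2)}{15(1+\tau)}.
$$
So \eqref{eq:small} becomes
$$
\frac{\Var[a+b]}{\tau^4}
=\frac{6+21\tau+5\tau^2-7\tau^3-\tau^4+2\tau^5}{15(1+\tau)D}-\frac2{45}
=\frac{14+49\tau+\tau^2-25\tau^3-3\tau^4+6\tau^5}{45(1+\tau)D}.
$$
This gives the first branch of $\nu(\tau)$ and completes the proof of Theorem
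\ref{thm:main}. \hfill$\blacksquare$

\begin{thebibliography}{9}

\bibitem[Ceyhan(2005)]{ceyhan:2005}
Ceyhan, E. (2005).
\emph{An Investigation of Proximity Catch Digraphs in Delaunay Tessellations}.
Ph.D. thesis, The Johns Hopkins University.

\bibitem[Ceyhan(2010)]{ceyhan:2010}
Ceyhan, E. (2010).
A comparison of two proximity catch digraph families in testing spatial clustering.
Technical Report KU-EC-10-3, arXiv:1010.4436.

\bibitem[Ceyhan(2011)]{ceyhan:2011}
Ceyhan, E. (2011).
Distribution of the relative density of central similarity proximity catch digraphs
based on one dimensional uniform data. arXiv:1101.3922.

\bibitem[Ceyhan(2014)]{ceyhan:2014}
Ceyhan, E. (2014).
Comparison of relative density of two random geometric digraph families in testing
spatial clustering. \emph{TEST}, doi:10.1007/s11749-013-0344-4.

\bibitem[Ceyhan et~al.(2007)]{cpm:2007}
Ceyhan, E., Priebe, C.~E., and Marchette, D.~J. (2007).
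A new family of random graphs for testing spatial segregation.
\emph{Canadian Journal of Statistics}, 35:27--50. arXiv:0802.0615.

\bibitem[Ceyhan et~al.(2006)]{cpw:2006}
Ceyhan, E., Priebe, C.~E., and Wierman, J.~C. (2006).
Relative density of the random $r$-factor proximity catch digraph for testing spatial
patterns of segregation and association.
\emph{Computational Statistics \& Data Analysis}, 50:1925--1964.

\bibitem[Hoeffding(1948)]{hoeffding:1948}
Hoeffding, W. (1948).
A class of statistics with asymptotically normal distribution.
\emph{Annals of Mathematical Statistics}, 19:293--325.

\bibitem[Manukyan and Ceyhan(2017)]{manukyan:2017}
Manukyan, A. and Ceyhan, E. (2017).
Classification using proximity catch digraphs. Technical report, arXiv:1705.07600.

\bibitem[Priebe et~al.(2001)]{priebe:2001}
Priebe, C.~E., DeVinney, J.~G., and Marchette, D.~J. (2001).
On the distribution of the domination number for random class cover catch digraphs.
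\emph{Statistics \& Probability Letters}, 55:239--246.

\end{thebibliography}

\end{document}
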